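# Nonparametric Decentralized Detection in Polynomial Time: Nearly Tight Bounds on the Number of Bits Saved

Claude

*Autonomous unpublished manuscript*

***Abstract*—The problem of learning quantizers, a fusion rule and a set of $k$ active sensors from data is studied for parallel networks without feedback and with arbitrarily dependent observations. Each observation takes at most $L$ values, so forwarding it costs $\log L$ bits. The learner must match the best detector with $b$ bits per sensor up to a fixed excess error, but it may spend more than $b$ bits. For fixed $k$, a polynomial-time algorithm is given that saves $\lfloor c(\log L)/b\rfloor$ bits at every selected sensor, where $c>0$ is a constant. Under the randomized exponential time hypothesis (ETH), when $k\ge3$, no polynomial-time learner saves more than $(\log L)/b$ bits times a fixed power of $\log\log L$. Under a hypothesis on random parity equations, the order $(\log L)/b$ is exact for $k\ge 3$ and constant $b$. For two sensors and $b=\delta\log L$, saving $\delta\log L$ bits is NP-hard under randomized reductions, and under ETH only a bounded number of bits can be saved. Each lower bound holds even if the best $b$-bit detector has error close to zero and the learner need only beat random guessing by a constant.**

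***Index Terms*—Computational complexity, decentralized detection, nonparametric learning, quantization rate, random binning, sensor selection.**

## I. Introduction

A decentralized detection system saves communication by quantizing each observation where it is made [1]. If the observations are dependent, the information that one sensor should keep depends on what the others keep. Tsitsiklis and Athans [2] proved that optimal design is then NP-hard, even with two sensors.

Nguyen, Wainwright and Jordan [3] proposed learning the quantizers and the fusion rule from samples by kernel methods. Wang, Liang, Xing and Shen [4] extended this approach to sensors with different rates and used kernel weights to select sensors. An online version appears in [5]. The optimization problems are nonconvex. In [4], the statistical guarantees concern a global minimizer, whereas the convergence guarantees concern critical points. It remains unclear how much communication an efficient method can be guaranteed to save without losing accuracy.

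The hardness of exact design does not answer this question. If ten bits per sensor suffice, a designer might accept twenty bits, or half of the raw observation, in return for a guarantee. We show that in the worst case even this is too much to ask once $b$ is moderately large. We also determine what can be saved. With three or more sensors, and under ETH, it is a fraction $1/b$ of the raw bits, up to a power of $\log\log L$.

### A. Main Contributions

The number $k$ of selected sensors and the excess error $\epsilon<1/2$ are fixed.

1. We give a polynomial-time learner that selects $k$ sensors, matches the best $b$-bit detector on $k$ sensors, and saves $\lfloor c(\log L)/b\rfloor$ bits per sensor. It needs no assumption on the distribution (Theorem 4).

2. For $k\ge3$, we show under ETH that this saving is optimal up to a factor $(\log\log L)^{O(1)}$. In particular, $(\log\log L)^{O(1)}$ bits can suffice while efficient learners need $(1-o(1))\log L$ bits. Under a random 3XOR hypothesis, the saving is optimal up to a constant factor for all constant $b$ (Theorem 5(a), (b)).

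3. For the two-sensor problem of [2], we show that it is NP-hard under randomized reductions to distinguish the following cases, for any $\delta>0$. In the first, $L^\delta$ levels give error close to zero. In the second, every detector with $L^{1-\delta}$ levels has error close to $1/2$. Under ETH, $L^{1-\delta}$ can be replaced by a constant fraction of $L$ (Theorem 5(c), (d)).

### B. Related Work on Efficient Quantizer Design

For two parties, weak regularity [6] gives efficiently computable coarsenings that are useful when the reference protocol is very short. A recent development of this idea is [7].

For three parties, the discrepancy method converts the hardness of parity equations [8]–[10] into lower bounds on efficient design. Counting arguments do the same from hypotheses on random equations [11]–[13]. These bounds cover only a fraction of the $\log L$ bits, and they are our starting point. Hardness results for computing communication complexity and for learning short programs appear in [14] and [15]. We know of no earlier general algorithm with the saving of Theorem 4, nor of a lower bound that matches it.

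Several of our tools are known. Describing an input by its behavior on sampled inputs of another party is due to Kremer, Nisan and Ron [16], and Jain and Zhang [17] extended it to correlated inputs. Random binning is due to Slepian and Wolf [18]. Our algorithm must combine the two when the appropriate method varies with both the sensor and the outcome.

The reduction adapts fortification by extractors [19], which is related to the use of dispersers in [20]. It also uses the inner-product extractor [21], the Hadamard test of [9] and the long-code test of [8].

## II. Background on Computational Hardness

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. The lower bounds use either $\mathrm{NP}\not\subseteq\mathrm{BPP}$ or one of the following hypotheses.

*Hypothesis 1 (randomized ETH [22]):* No randomized algorithm decides 3SAT formulas with $\nu$ clauses in time $2^{o(\nu)}$.

A *3XOR system* is a list of equations over $\mathbb F_2$, each involving three variables.

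*Hypothesis 2 (random 3XOR, cf. [11]–[13]):* There is $\alpha\in(0,1/2)$ such that, for every $\eta>0$, no randomized polynomial-time algorithm does both of the following on systems of $\lceil\nu^{1+\alpha}\rceil$ equations in $\nu$ variables:

- It accepts, with probability at least $2/3$, each system for which some assignment violates at most a fraction $\eta$ of the equations.
- It rejects a uniformly random system with probability at least $2/3$.

**Theorem 1 [8], [10]:** There are reductions from 3SAT formulas of size $\nu$ to 3XOR systems of size $M\ge\nu$ with the following property. If the formula is satisfiable, some assignment violates at most a fraction $\eta$ of the equations. Otherwise, every assignment violates at least a fraction $\tau$. One can take either

i) any constant $\eta>0$ and $\tau=1/4$, in polynomial time [8]; or

ii) $\eta=2^{-\Omega(\sqrt{\log M})}$ and $\tau=\Omega(\log^{-3}M)$, in time $2^{O(\log^2\nu)}$ [10].

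A *projection game* is a list of edges of a bipartite graph, each carrying a map $\pi$ from left labels to right labels. Its value is the largest fraction of edges on which a labeling of the vertices respects $\pi$.

**Theorem 2 [23]:** If a projection game has value at most $1-\tau$, its $\ell$-fold parallel repetition has value at most $(1-\tau^2/16)^\ell$.

**Theorem 3 [24]:** For every constant $\eta>0$, 3SAT reduces in polynomial time to projection games with $\nu^{1+o(1)}$ edges and label sets of constant size. The value is $1$ for satisfiable formulas and at most $\eta$ otherwise.

## III. Problem Formulation

### A. System Model and Notations

The state $Y\in\{\pm1\}$ and the observations $X=(X^1,\dots,X^S)\in[L]^S$ have an arbitrary joint law $P$. We write $x^{-s}$ for $x$ with its $s$th entry removed.

A *detector* consists of a set of selected sensors, a quantizer $Z^s=Q_s(X^s)$ at each selected sensor, and a fusion rule $\gamma$. Its error is $P_e=P(\gamma(Z)\ne Y)$. There is no feedback. The detector *uses $b$ bits* if each quantizer has at most $2^b$ levels. It *saves $\sigma$ bits* if each has at most $L/2^\sigma$ levels.

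A randomized detector is a mixture of deterministic ones, so it suffices to consider the latter. Let $\mathrm{opt}_{k,b}(P)$ be the least error of a $b$-bit detector on $k$ sensors.

### B. Problem Formulation With Sensor Selection

A learner receives independent samples from $P$ and returns a detector in the form of tables. The integer $b=b(L)$ satisfies $1\le b\le\log L$ and is computable in time polynomial in $L$.

*Definition 1:* Fix $k$, $\epsilon$ and $b(\cdot)$. A saving $\sigma(L)$ is *achievable* if some randomized learner, running in time polynomial in $S$ and $L$, has the following property. For all large $L$, all $S\ge k$ and all $P$, it returns a detector on $k$ sensors that saves $\sigma(L)$ bits and satisfies
$$\mathbb E P_e\le \mathrm{opt}_{k,b}(P)+\epsilon. \tag{1}$$

The lower bounds apply even when $P$ is known.

*Definition 2:* In the problem $\mathrm{Gap}(S,b,\sigma,\epsilon)$, the input is the table of a law $P$ with $S$ sensors. One must distinguish the following cases.

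- YES: some $b$-bit detector has $P_e\le\epsilon$.
- NO: every detector that saves $\sigma$ bits has $P_e\ge1/2-\epsilon$.

## IV. Main Results

### A. Algorithm Design

Consider a fixed set of $k$ sensors, numbered $1,\dots,k$. Let $\hat P$ be the empirical law of their observations and the state. The algorithm maintains a partition of each alphabet into *cells*. If $x^s$ lies in cell $C$, define
$$\bar P_s(x)=\frac1{|C|}\sum_{u\in C}\hat P(u,x^{-s}),\qquad \rho_s(x)=\frac{\hat P(x)}{\bar P_s(x)}, \tag{2}$$
with $0/0=0$.

When $\rho_s(x)$ is large, the other observations confine $x^s$ to a small part of its cell, so sensor $s$ can omit some bits. When $\rho_s(x)$ is small, the effect of $x^s$ on the decision can be described cheaply by sampling. Algorithm 1 adds this description to the cell.

The parameters are
$$J=\lceil28k/\epsilon\rceil,\qquad t=bJ^2,\qquad \sigma=\Big\lfloor\frac{\log L}{64J^5b}\Big\rfloor,$$
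$$B=2^{\sigma+1},\qquad a=J(1+B)^k,\qquad\theta_j=a^{2j+1}. \tag{3}$$

---

**Algorithm 1: Refinement at Threshold $\theta$**

Compute all ratios (2) from the current partitions. Then, independently for each sensor $s$ and each of its cells $C$ of positive mass:

- Draw $\theta t$ independent contexts $x_i^{-s}$ from $\hat P(\cdot\mid X^s\in C)$.
- For each $u\in C$ and each $i$, put $x=(u,x_i^{-s})$. If $\rho_s(x)\le\theta$, keep $i$ for $u$ with probability $\rho_s(x)/\theta$. Otherwise discard it.
- Mark each kept index with a label drawn from $\hat P(y\mid x)$ and with the bits $\mathbb I[\rho_r(x)>\theta]$ for $r\ne s$.
- Let the signature of $u$ be its list of kept indices and marks, or $\bot$ if more than $4t$ indices were kept. Split $C$ by signature.

---

**Algorithm 2: Decentralized Detection via Refinement and Binning**

**Input:** $N_0=\lceil8L^k/\epsilon^2\rceil$ training samples and $N_1=\lceil8k\ln S/\epsilon^2\rceil$ validation samples.

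For each set of $k$ sensors, form $\hat P$ from the training samples. If $\sigma=0$, use identity quantizers and go to Step 3.

**Step 0:** At each sensor, group the symbols $u$ by $\lceil\log(1/\hat P(X^s=u))\rceil$. Symbols of mass zero form one cell.

**Step 1:** Draw $j$ uniformly from $\{0,\dots,J-1\}$. Run Algorithm 1 with $\theta_0,\dots,\theta_j$ in turn.

**Step 2:** Assign the symbols of each cell $C$ independently and uniformly to $\lceil|C|/B\rceil$ bins. A sensor transmits its cell and its bin.

**Step 3:** Use the fusion rule with the least training error.

**Output:** The candidate with the least validation error.

---

### B. Performance Analysis

**Theorem 4:** For fixed $k$ and $\epsilon\in(0,1/2)$, Algorithm 2 runs in time polynomial in $S$ and $L$. For every $P$, it returns a detector on $k$ sensors that satisfies (1) and saves $\lfloor c(\log L)/b\rfloor$ bits, where $c=1/(64\lceil28k/\epsilon\rceil^5)$.

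*Outline of the Proof:* Where $\rho_s$ is small, the signature determines an adequate substitute for the message of the optimal quantizer. Where $\rho_s$ is large, the bins reveal $x^s$. Refinement changes which case applies, and the fusion center is not told the case. A telescoping argument shows that, in a typical round, the case is stable and can be inferred from the messages. The full proof is in Appendix A. □

### C. Computational Lower Bounds

**Theorem 5:** Fix rational numbers $\epsilon\in(0,1/4)$ and $\delta\in(0,1)$. In each of the following cases, $\mathrm{Gap}(S,b,\sigma,\epsilon)$ has no bounded-error algorithm running in time polynomial in $L$.

**(a)** Hypothesis 1 holds, $S=3$, $b\ge(\log\log L)^A$, and
$$\sigma=\frac{\log L}{b}(\log\log L)^A,$$
where $A$ is an absolute constant. The same holds for $S=2$ if $b\ge\sqrt{\log L}\,(\log\log L)^A$.

**(b)** Hypothesis 2 holds, $S=3$, $b$ is any constant at least $A'$, and $\sigma=A'(\log L)/b$, where $A'=25000/(\epsilon\alpha)$.

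**(c)** $\mathrm{NP}\not\subseteq\mathrm{BPP}$, $S=2$, and $b=\sigma=\delta\log L$.

**(d)** Hypothesis 1 holds, $S=2$, $b=\delta\log L$, and $\sigma$ is a sufficiently large constant depending on $\epsilon$ and $\delta$.

*Outline of the Proof:* Each observation encodes $t$ observations of a smaller problem. Only one is relevant, and the sensor does not know which. In the YES case it sends one bit about each. In the NO case, a message that omits $\sigma$ bits reveals only $O((\log L)/t)$ bits about a typical one, and this is too little for the smaller problem. Appendix B proves the two lemmas needed. Appendix C proves (a)–(c), and Appendix D proves (d). □

**Corollary 1:** Fix $k$ and $\epsilon\in(0,1/2)$.

i) If $k\ge3$ and Hypothesis 1 holds, a saving of $\lfloor c(\log L)/b\rfloor$ is achievable and a saving of $(\log L)(\log\log L)^A/b$ is not.

ii) If $k\ge3$ and Hypothesis 2 holds, then for constant $b$ the supremum of the achievable fractions $\sigma/\log L$ is $\Theta(1/b)$.

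iii) If $k\ge2$, Hypothesis 1 holds, and $b/\log L$ has a limit, then a saving tending to infinity is achievable if and only if that limit is zero.

*Proof:* Achievability is Theorem 4. For the converse, choose a rational $\epsilon'>0$ with $\epsilon+2\epsilon'<1/2$. Given a Gap instance with parameter $\epsilon'$, add constant sensors until there are $k$, run the learner on samples from $P$, and compute the error of its output.

In the YES case the expected error is at most $\epsilon+\epsilon'$. By Markov's inequality, the error is below $1/2-\epsilon'$ with probability bounded away from zero. In the NO case this never happens. A constant number of repetitions therefore decides Gap. For values of $b$ below the ranges of Theorem 5(a) and (b), the stated savings exceed $\log L$ and are impossible. □

*Remark 1:* The lower bounds cover every polynomial-time training procedure, whatever its kernel, loss or optimizer. The benchmark $\mathrm{opt}_{k,b}$ permits any fusion rule. We make no hardness claim for the smaller benchmark of additive rules given by the first-order count kernel.

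## V. Conclusion

For a fixed number of selected sensors, the existence of a good $b$-bit detector allows an efficient learner to save on the order of $(\log L)/b$ bits per sensor. Under the stated hypotheses, little more is possible with three or more sensors. Guarantees of substantial compression must then use additional structure in the observations or in the fusion rule.

We have not removed the power of $\log\log L$ under ETH for general $b$. The best saving for two sensors with $b$ below about $\sqrt{\log L}$ is also left open, as is the effect of feedback.

## Appendix A
## Proof of Theorem 4

Fix a detector $(Q_1,\dots,Q_k,\gamma)$ attaining $\mathrm{opt}_{k,b}$, and consider the candidate built on its sensors. Until the last paragraph, $P$ denotes the empirical law and $\mathbb E$ averages over the algorithm's randomness. Assume $\sigma\ge1$.

By Step 0, every symbol $u$ in any current cell $C$ satisfies $P(u)\le2P(C)/|C|$. By (2), for every $x^{-s}$,
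$$\big|\{u\in C:\rho_s(u,x^{-s})>\theta\}\big|\le|C|/\theta. \tag{4}$$

**Lemma 1:** Run Algorithm 1 with an integer $\theta\ge4$. Let $A_s=\{x:\rho_s(x)>\theta\}$, computed before the refinement. Each cell splits into at most $(2^k\theta)^{4t}$ cells. Moreover, there are maps $Q_s'$, constant on the new cells, such that
$$\zeta^s(x)=\begin{cases}Q_s(x^s),&x\in A_s,\\ Q_s'(x^s),&x\notin A_s\end{cases}$$
satisfies
$$\mathbb E\,P(\gamma(\zeta(X))\ne Y)\le P(\gamma(Q(X))\ne Y)+8k\sqrt{b/t}.$$

*Proof:* There are $2^k$ possible marks, so the number of signatures is at most
$$1+\sum_{i\le4t}\binom{\theta t}{i}2^{ki}\le1+(e2^k\theta/4)^{4t}\le(2^k\theta)^{4t}.$$

We replace $Q_s$ by $\zeta^s$ for $s=1,\dots,k$ in turn. At step $s$, condition on the randomness used for sensors $r<s$. Let $\Lambda(u,z)$ be the probability that $X^s=u$, that $X\notin A_s$, and that $\gamma$ errs on the vector
$$\big(\zeta^1(X),\dots,\zeta^{s-1}(X),\,z,\,Q_{s+1}(X^{s+1}),\dots,Q_k(X^k)\big).$$
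The replacement changes the error by $\sum_u[\Lambda(u,Q_s'(u))-\Lambda(u,Q_s(u))]$.

Given $z$, whether $\gamma$ errs on this vector is determined by $x^{-s}$, $y$ and the bits $\mathbb I[x\in A_r]$ for $r\neq s$. Let $H(u,z)$ count the indices kept for $u$ on which it errs. Unless the signature is $\bot$, this count is determined by $z$ and the new cell of $u$. Let $Q_s'$ minimize the count over $z$, with a fixed rule for ties, and give it a fixed value on signature $\bot$.

For $u\in C$ and $x=(u,x^{-s})\notin A_s$, a given index is kept with outcome $(y,x)$ with probability $|C|P(y,x)/(\theta P(C))$. Thus $H(u,z)$ is binomial with mean
$$t|C|\Lambda(u,z)/P(C)\le2t.$$
Its centered moment generating function is at most $e^{2t\lambda^2}$ for $|\lambda|\le1$. The exponential bound for a maximum, with $\lambda^2=\ln(2^{b+1})/(2t)\le1$, gives
$$\mathbb E\max_z|H(u,z)-\mathbb EH(u,z)|\le\sqrt{8t\ln2^{b+1}}.$$

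If the signature is not $\bot$, the contribution of $u$ is at most $2P(C)/(t|C|)$ times this maximum. The total number of kept indices is also binomial with mean at most $2t$. By Chebyshev's inequality, signature $\bot$ has probability at most $1/(2t)$, and in that case $u$ contributes at most $P(u)$.

Summing over $u$, the expected change at step $s$ is at most
$$2\sqrt{8\ln(2^{b+1})/t}+1/(2t)\le8\sqrt{b/t}.\qquad\square$$

**Lemma 2:** Fix the partitions and perform Step 2. Let $\tilde X$ be a conditionally independent copy of $X$ given all the messages. For $\theta,\theta'\ge1$,
$$\mathbb E\,P\Big(\rho_s(X)>\theta\text{ and }\big[\tilde X^s\ne X^s\text{ or }\rho_s(\tilde X)\le\theta'\big]\Big)\le(1+B)^k\,\frac{\theta'}\theta.$$

*Proof:* Put $\omega_r(u,u)=1$. For distinct $u,u'$ in a common cell $C$, put $\omega_r(u,u')=B/|C|$, and put $\omega_r=0$ otherwise. This symmetric matrix bounds the probability that two symbols receive the same message. Its row sums are at most $1+B$.

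The probability that $(X,\tilde X)=(x,\tilde x)$ is zero unless the messages of $x$ and $\tilde x$ agree, and it is always at most $P(\tilde x)$. Its expectation is therefore at most $P(\tilde x)\prod_r\omega_r(x^r,\tilde x^r)$.

First consider pairs with $\rho_s(x)>\theta$ and $x^s\ne\tilde x^s$. For fixed $\tilde x$ and $x^{-s}$, the sum of $\omega_s$ over such $x^s$ is at most $B/\theta$, by (4). These pairs contribute at most $B(1+B)^{k-1}/\theta$.

Next consider pairs with $x^s=\tilde x^s=u\in C$, $\rho_s(x)>\theta$ and $\rho_s(\tilde x)\le\theta'$. Here $P(\tilde x)\le\theta'P(C,\tilde x^{-s})/|C|$. For fixed $C$, $x^{-s}$ and $\tilde x^{-s}$, at most $|C|/\theta$ symbols $u$ qualify. These pairs contribute at most $(1+B)^{k-1}\theta'/\theta$. Adding the two bounds proves the lemma. □

*Stability of the partitions:* For the analysis, run all $J$ rounds. Let $\rho_s^j$ and $\bar P_s^j$ denote (2) after $j$ rounds. Summing first within each refined cell gives
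$$\sum_{x:P(x)>0}P(x)\frac{\rho_s^{j+1}(x)}{\rho_s^j(x)}=\sum_{x:P(x)>0}P(x)\frac{\bar P_s^j(x)}{\bar P_s^{j+1}(x)}\le\sum_x\bar P_s^j(x)=1.$$
Define
$$A_s=\{\rho_s^j>\theta_j\},\qquad A_s'=\{\rho_s^{j+1}>a\theta_j\},\qquad A_s''=\{\rho_s^{j+1}>a^2\theta_j\}.$$
Markov's inequality gives $P(A_s'\setminus A_s)\le1/a$.

Put $\phi_j=\sum_sP(\rho_s^j>\theta_j)\in[0,k]$. Since $a^2\theta_j=\theta_{j+1}$ and $A_s''\subseteq A_s'$,
$$\sum_sP(A_s\setminus A_s'')\le\phi_j-\phi_{j+1}+k/a. \tag{5}$$
The average of the right side over $j$ is at most $k/J+k/a$.

*Training error:* Let $\zeta$ be given by Lemma 1 for the last round performed in Step 1. Consider the randomized fusion rule that draws $\tilde X$ as in Lemma 2 and returns $\gamma(\zeta(\tilde X))$. Step 3 does at least as well as this rule.

The observations $X^s$ and $\tilde X^s$ lie in the same cell. Hence $\zeta^s(X)\ne\zeta^s(\tilde X)$ implies either the event
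$$X\in A_s\quad\text{and}\quad[\tilde X\notin A_s\text{ or }\tilde X^s\ne X^s],$$
or the equally likely event with $X$ and $\tilde X$ exchanged. The displayed event implies one of the following:

- $X\in A_s\setminus A_s''$;
- $X\in A_s''$, and either $\tilde X^s\ne X^s$ or $\tilde X\notin A_s'$;
- $\tilde X\in A_s'\setminus A_s$.

By Lemma 2, the second has expected probability at most $(1+B)^k/a=1/J$. Together with (5), this gives
$$\mathbb E\,P(\zeta(X)\ne\zeta(\tilde X))\le2(2k/J+2k/a)\le6k/J.$$
Lemma 1 contributes a further $8k/J$. The expected training error therefore exceeds that of the reference detector by at most $14k/J\le\epsilon/2$. For $\sigma=0$ this conclusion is immediate.

*Number of levels:* For $\sigma\ge1$ we have $\log a\le2J\sigma$. Each round multiplies the number of cells by at most $a^{8tJ}$, so all rounds together multiply it by at most
$$a^{8tJ^2}\le2^{16J^5b\sigma}\le L^{1/4}.$$
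There are initially at most $\log N_0+3$ cells. This is at most $L^{1/4}$, because $\sigma\ge1$ implies $\log L\ge64J^5$. Each sensor thus has at most $L/B+\sqrt L\le2L/B=L/2^\sigma$ levels. Also $\theta_j\le L^{1/4}$ for $j<J$, so every step takes polynomial time.

*Generalization:* The expected total variation distance between the empirical and true laws on these $k$ sensors and the state is at most $\frac12\sqrt{2L^k/N_0}\le\epsilon/4$. This bounds the expected difference between the candidate's true and training errors. The expected training error of the reference is $\mathrm{opt}_{k,b}$. By Hoeffding's inequality, validation among at most $S^k$ candidates costs at most $\sqrt{k\ln S/(2N_1)}\le\epsilon/4$ in expectation. This proves (1). ∎

## Appendix B
## Two Lemmas for the Reductions

All random variables below are finite. Test functions and fusion rules take values in $[-1,1]$. For a decision $\gamma\in\{\pm1\}$, the bound $\mathbb E[Y\gamma]\le2\epsilon$ is equivalent to $P_e\ge1/2-\epsilon$.

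Let $Y$, $\Theta$ and $(V^s,I^s,U^s)_{s=1,2}$ satisfy these conditions:

- $\Theta$ determines $I^1,I^2,U^1,U^2$.
- For each $s$, the variables $V^s,I^s,U^s$ are mutually independent, and $I^s$ is uniform on $[t]$.
- Every value of $V^s$ has probability at least $1/n$, where $n\ge8$.

We call $U^s$ the *tag*. Choose an integer $W\ge100n^2t$. Draw tables $T_s(w,i)$, for $w\in[W]$ and $i\in[t]$, whose entries are independent and distributed as $V^s$. Given all the variables above, draw $R^1$ and $R^2$ independently, with $R^s$ uniform on $\{w:T_s(w,I^s)=V^s\}$. Sensor $s$ observes $X^s=(R^s,U^s)$.

**Lemma 3:** Put $d=(8/\epsilon)(2+(\log W)/t)$. With probability at least $0.99$ over the tables,
$$|\{w:T_s(w,i)=v\}|\ge WP(V^s=v)/2\quad\text{for all }s,i,v, \tag{6}$$
and the following holds. Suppose that, for all $F_1,F_2$,
$$\mathbb E\Big|\mathbb E\big[YF_1(V^1,I^1,U^1)F_2(V^2,I^2,U^2)\mid\Theta\big]\Big|\le\epsilon4^{-d}. \tag{7}$$
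Suppose also that $Z^s=Q_s(X^s)$ takes at most $\epsilon W/(16n)$ values for each fixed tag. Then $\mathbb E[Y\gamma(Z^1,Z^2,\Theta)]\le2\epsilon$ for every $\gamma$.

*Proof:* By Chernoff's bound, (6) fails with probability at most $2nte^{-W/(8n)}$.

Consider sets $A_1,\dots,A_t$ with $P(V^s\in A_i)\le2^{-d}$. Call $w$ *exceptional* for this family if $T_s(w,i)\in A_i$ for at least $\epsilon t/8$ indices $i$. A fixed $w$ is exceptional with probability at most $2^t2^{-d\epsilon t/8}=2^{-t}/W$. There are at most $2^{nt}$ families. The probability that some family has $2n$ exceptional symbols is therefore at most
$$2^{nt}W^{2n}(2^{-t}/W)^{2n}=2^{-nt}.$$
With probability at least $0.99$, (6) holds and this happens for neither sensor. Fix such tables.

Let $p_s(z\mid v,i,u)$ be the law of $Z^s$ given $(V^s,I^s,U^s)=(v,i,u)$. Let $\bar p_s(z\mid i,u)$ be its average over the law of $V^s$. Define
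$$A^s_{z,i,u}=\{v:p_s(z\mid v,i,u)>2^d\bar p_s(z\mid i,u)\}.$$
By Markov's inequality, this set has probability at most $2^{-d}$. Call sensor $s$ *bad* if $V^s\in A^s_{Z^s,I^s,U^s}$.

Fix $u$. Each message value $z$ gives a family $(A^s_{z,i,u})_{i\in[t]}$. At most $2n\cdot\epsilon W/(16n)=\epsilon W/8$ symbols $w$ are exceptional for the family of their own message. Hence a uniform pair $(w,i)$ satisfies $T_s(w,i)\in A^s_{Q_s(w,u),i,u}$ with probability at most $\epsilon/4$.

By independence and (6), the law of $(R^s,I^s)$ given $U^s=u$ is at most twice the uniform law. So the probability that some sensor is bad is at most $\epsilon$.

Define the $[0,1]$-valued functions
$$F_{s,z}(v,i,u)=\frac{p_s(z\mid v,i,u)\,\mathbb I[v\notin A^s_{z,i,u}]}{2^d\,\bar p_s(z\mid i,u)}.$$
The messages are conditionally independent given the original variables. The contribution to $\mathbb E[Y\gamma]$ from the event that neither sensor is bad is therefore at most
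$$4^d\,\mathbb E\sum_{z^1,z^2}\bar p_1(z^1\mid I^1,U^1)\,\bar p_2(z^2\mid I^2,U^2)\,\Big|\mathbb E[YF_{1,z^1}F_{2,z^2}\mid\Theta]\Big|.$$
For every $s,i,u$, independently draw $z^s(i,u)$ from $\bar p_s(\cdot\mid i,u)$. The last expression is $4^d$ times the average of the left side of (7) for the functions $F_s(v,i,u)=F_{s,z^s(i,u)}(v,i,u)$. It is thus at most $\epsilon$. □

The next lemma lets two sensors deliver side information that neither can use alone. For a prime $p$, define $\Phi:\mathbb F_p^5\times\mathbb F_p^5\to\mathbb F_p$ by
$$\Phi(x,x')=x_1x_1'+\dots+x_4x_4'+x_5+x_5'.$$

**Lemma 4:** Let $D\in\mathbb F_p$ be generated, possibly at random, from a variable $\Xi$. Draw *shares* $(D^1,D^2)$ uniformly from $\Phi^{-1}(D)$. Each share alone is uniform and independent of all earlier variables.

If $O^1,O^2$ are earlier variables such that $\mathbb E\big(\mathbb E[YF_1(O^1)F_2(O^2)\mid\Xi]\big)^2\le\Delta$ for all $F_1,F_2$, then for all $F_1,F_2$,
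$$\mathbb E\Big|\mathbb E\big[YF_1(O^1,D^1)F_2(O^2,D^2)\mid\Xi,D^1,D^2\big]\Big|\le\sqrt{\Delta+1/p}.$$

*Proof:* The first claim follows from the fifth coordinates.

Expand the indicator of $\Phi=D$ in additive characters. For test functions $f_1,f_2$, each nontrivial character contributes at most $p^{-2}$ to $\mathbb E[f_1(D^1)f_2(D^2)\mid D]$, by Parseval's identity on $\mathbb F_p^4$. This expectation is therefore within $1/p$ of its value for independent uniform shares.

Square the inner conditional expectation in the lemma, and express the square using two conditionally independent copies of $(Y,O^1,O^2)$ given $\Xi$. For fixed copies, the integrand has the form $f_1(D^1)f_2(D^2)$. Replacing the shares by independent uniform ones changes the mean square by at most $1/p$. After the replacement, the mean square is at most $\Delta$. The Cauchy–Schwarz inequality completes the proof. □

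## Appendix C
## Proof of Theorem 5(a)–(c)

A *base instance* is the uniform law on a list of $n$ rows $(Y,V^1,V^2,V^3)$. Its *discrepancy* is
$$\max_{F_1,F_2,F_3}\big|\mathbb E[YF_1(V^1)F_2(V^2)F_3(V^3)]\big|.$$

**Proposition 1:** Let $S\in\{2,3\}$, and suppose that
$$1\le t\le\log L,\quad m\ge\frac{100\log L}{\epsilon t},\quad n\ge2^m,\quad L\ge2^\sigma\ge\frac{10^4n^7t^2}{\epsilon}. \tag{8}$$
From a base instance with $n$ rows one can construct, in time polynomial in $L$, a law with $S$ sensors that has the following properties with probability at least $0.99$.

i) A one-bit detector for the base instance yields a detector with the same error. It uses $2t$ bits if $S=3$, and $2t+5\log n+5$ bits if $S=2$.

ii) If the discrepancy is at most $2^{-m}$, every detector that saves $\sigma$ bits has error at least $1/2-\epsilon$.

*Proof:* Choose a prime $p\in[n,2n]$ and put $W=\lfloor L/(tp^5)\rfloor$. Then (8) gives
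$$W\ge L/(64tn^5)\ge100n^2t\qquad\text{and}\qquad L/2^\sigma\le\epsilon W/(16n).$$
Draw $I^1,I^2$ uniformly and independently of the base instance.

- For $S=3$, take $U^1=I^2$ and $U^2=I^1$, and let the third sensor observe $V^3$.
- For $S=2$, encode $V^3$ as an element $D\in\mathbb F_p$, draw its shares, and take $U^1=(I^2,D^1)$ and $U^2=(I^1,D^2)$.

In both cases put $\Theta=(V^3,U^1,U^2)$, and construct $X^1,X^2$ as in Appendix B.

For i), sensor $s\in\{1,2\}$ sends its tag and the $t$ bits that its base quantizer assigns to $T_s(R^s,1),\dots,T_s(R^s,t)$. The tags tell the fusion center which of these bits belong to $V^1$ and $V^2$. The third bit comes from the third sensor or from the shares.

For ii), condition on $(I^1,I^2)$. Taking $F_3$ to be the sign of the conditional expectation shows that $\mathbb E|\mathbb E[YF_1F_2\mid V^3]|\le2^{-m}$. The mean square obeys the same bound. With Lemma 4 in the case $S=2$, the left side of (7) is at most $2^{(1-m)/2}$.

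Since $d\le24(\log L)/(\epsilon t)$, condition (8) implies $m\ge4d+1+2\log(1/\epsilon)$. Thus (7) holds and Lemma 3 applies. □

The following construction is the Hadamard test of [9].

**Lemma 5:** Given a 3XOR system of $M$ equations, an integer $m\ge1$ and $\tau\in(0,1)$, put $\ell=\lceil200m/\tau^2\rceil$. One can construct a base instance with $2^m\le n\le(192M)^\ell$ rows, in time polynomial in $n$, such that:

i) if some assignment violates at most a fraction $\eta$ of the equations, a one-bit detector has error at most $\ell\eta$;

ii) if every assignment violates at least a fraction $\tau$, the discrepancy is at most $2^{-m}$.

*Proof:* Draw a tuple $e$ of $\ell$ independent equations. Choose one variable from each at random, and call the resulting tuple $v$. Let $\Sigma_e$ be the product of the solution sets of these equations, an affine space of dimension $2\ell$. Let $\pi:\Sigma_e\to\mathbb F_2^\ell$ read off the chosen variables.

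Draw uniform affine functions $g:\Sigma_e\to\mathbb F_2$ and $f:\mathbb F_2^\ell\to\mathbb F_2$, and a uniform bit $y$. Put
$$h=g+f\circ\pi+y,\quad Y=(-1)^y,\quad V^1=(e,g),\quad V^2=(v,f),\quad V^3=(e,h).$$
There are $n=(3M)^\ell2^{3\ell+3}$ equally likely choices.

For i), each sensor evaluates its function at the assignment, sending zero if the assignment is outside the domain. The three bits sum to $y$ whenever all $\ell$ equations hold.

For ii), consider the group of affine functions on an affine space. Its characters that equal $-1$ at the constant function $1$ are exactly the maps $g\mapsto(-1)^{g(x)}$, for points $x$ of the space. Fourier expansion therefore gives
$$\mathbb E[YF_1F_2F_3]=\mathbb E_{e,v}\sum_{x\in\Sigma_e}\hat F_{1,e}(x)\,\hat F_{2,v}(\pi x)\,\hat F_{3,e}(x).$$
By Cauchy–Schwarz and Parseval, its square is at most $\mathbb E\sum_x\hat F_{1,e}(x)^2\hat F_{2,v}(\pi x)^2$.

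Use these squared coefficients as probabilities for choosing labels. The last quantity is then at most the value of the $\ell$-fold repetition of the equation-versus-variable game. One round has value at most $1-\tau/3$. By Theorem 2, the repeated value is at most $e^{-\ell\tau^2/144}\le2^{-2m}$. □

In each part below, $L=2^K$ and the input size $\nu$ is sufficiently large.

*Proof of (a):* Pad the formula to size $2^{\lceil\log^3\nu\rceil}$ and apply Theorem 1(ii). This gives
$$\eta\le1/\nu,\qquad\log M=O(\log^6\nu),\qquad\tau=\Omega(\log^{-18}\nu).$$
Set $K=\lceil\sqrt\nu\rceil$, $t=\lfloor b/3\rfloor$ and $m=\lceil100K/(\epsilon t)\rceil$. Lemma 5 gives $\ell=O(m\log^{36}\nu)$, so $\ell\eta=o(1)$. It also gives $\log n=O_\epsilon((K/b)\log^{42}K)$.

With $A=43$, all conditions in (8) hold. In particular, $\sigma\le K$ because $b\ge\log^AK$. In the two-sensor range we also have $5\log n+5\le\sigma\le\sqrt K\le b/3$.

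Proposition 1 thus reduces 3SAT to the stated Gap problem. A polynomial-time algorithm for the latter would decide 3SAT in time $2^{O(\sqrt\nu)}$, contrary to Hypothesis 1.

*Proof of (b):* Write the equations as $x_{i_1}x_{i_2}x_{i_3}=\xi$ over $\{\pm1\}$. Draw an equation and three independent uniform signs $r_s$. Put $V^s=(i_s,r_s)$ and $Y=\xi r_1r_2r_3$. This base instance has $n=8\lceil\nu^{1+\alpha}\rceil\le\nu^2$ rows.

The product of the messages $r_sx_{i_s}$ equals $Y$ exactly when the equation holds. An assignment violating at most a fraction $\epsilon$ of the equations therefore gives error at most $\epsilon$.

The discrepancy is the maximum of $|\mathbb E[\xi f_1(i_1)f_2(i_2)f_3(i_3)]|$ over sign-valued $f_s$. For a random system, Hoeffding's inequality shows that it exceeds $\nu^{-\alpha/3}$ with probability at most $2^{3\nu+1}\exp(-\nu^{1+\alpha/3}/2)=o(1)$.

Take $m=\lfloor(\alpha/3)\log\nu\rfloor$, $t=\lfloor b/2\rfloor$ and $K=\lfloor\epsilon tm/100\rfloor$. Then $L$ is polynomial in $\nu$, and $K/b\ge(\epsilon\alpha/1500)\log\nu$. Hence $16\log\nu\le\sigma\le K$, and (8) holds. By Proposition 1, an algorithm for Gap would contradict Hypothesis 2.

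*Proof of (c):* Put $m=\lceil400/(\epsilon\delta)\rceil$ and $\tau=1/4$, so that $\ell$ is constant. Apply Theorem 1(i) with $\eta=\epsilon/\ell$, and then Lemma 5. The number of rows $n$ is polynomial in $\nu$.

Take $K=\lceil(20/\delta)\log n\rceil$ and $t=\lfloor\delta K/3\rfloor$. Then $L$ is polynomial in $\nu$, (8) holds with $\sigma=\delta K$, and $2t+5\log n+5\le\delta K$. Proposition 1 completes the reduction. ∎

## Appendix D
## Proof of Theorem 5(d)

We apply Lemma 3 with constant $n$, and then mask the state so that compressing the tags cannot help either.

*Construction:* Put $d=(16/\epsilon)(2+\lceil2/\delta\rceil)$. Apply Theorem 3 with a constant $\eta$ small enough that
$$\sqrt{\eta/\epsilon}\le(\epsilon/2)4^{-d}.$$
Repeat some edges once so that the number of edges is a cube, $M=\kappa^3$. The value in the NO case is now at most $2\eta$. Let $\Sigma$ and $\Sigma'$ be the left and right label sets, and put
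$$n=\max\{8,2^{|\Sigma|},2^{|\Sigma'|}\},\qquad t=\kappa^2,\qquad W=2^{\lceil2/\delta\rceil t}.$$

Give each vertex as many copies as its degree. Draw a uniform edge $e$ and independent uniform copies $i^1,i^2$ of its endpoints. Each $i^s$ is uniform on a set of size $M$. Divide each of these two sets into $\kappa$ blocks of size $t$. Let $N^s$ be the block of $i^s$, and let $I^s$ be its position in that block.

Divide the left copies arbitrarily and the right copies at random. For each pair of blocks, $M\cdot P(N^1,N^2)$ is a sum of $t$ numbers in $[0,1]$ sampled without replacement, and its mean is $\kappa$. By Chernoff's bound, except with probability $\kappa^2e^{-\kappa/3}$, all pairs satisfy
$$P(N^1,N^2)\le2/\kappa^2. \tag{9}$$

Draw $V^1=g\in\mathbb F_2^\Sigma$, $V^2=f\in\mathbb F_2^{\Sigma'}$ and $y\in\mathbb F_2$ uniformly and independently. Put $Y=(-1)^y$ and
$$h=g+f\circ\pi_e+y+\mu,$$
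where $\mu$ has independent Bernoulli$(\epsilon)$ entries. Let $\Xi=(e,i^1,i^2,h)$. It takes at most $q=M^3n$ values.

Choose a prime $p\in[2q,4q]$. For each pair of blocks, assign to the values $\xi$ of $\Xi$ disjoint subsets of $\mathbb F_p$ of sizes $\lceil qP(\xi\mid N^1,N^2)\rceil$. Draw $D$ uniformly from the subset assigned to $\Xi$. Then
$$P(D\mid N^1,N^2)\le1/q\le4/p. \tag{10}$$

Draw shares of $D$, and set $U^s=(N^s,D^s)$ and $\Theta=(U^1,U^2)$. Thus $\Theta$ determines $\Xi$, and the conditions of Appendix B hold. Construct $X^s=(R^s,U^s)$ as there. Each alphabet has size $L=W\kappa p^5$.

Finally, draw a table $\chi(u^1,u^2)$ of independent uniform signs. The state to be detected is $Y'=Y\chi(U^1,U^2)$.

*The YES case:* Fix a labeling that satisfies every edge. Sensor $s$ sends its tag. For each position $i$ in its block, it also sends the entry of $T_s(R^s,i)$ indexed by the label of the corresponding vertex. This costs $t+O(\log M)\le\delta\log L$ bits.

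The fusion center recovers $\Xi$ and the mask. If $\lambda$ is the label of the left endpoint of $e$, it computes $h(\lambda)+g(\lambda)+f(\pi_e\lambda)=y+\mu(\lambda)$. Its error is $\epsilon$.

*Verifying (7) in the NO case:* For $\beta\subseteq\Sigma$, let $\pi_e^\oplus(\beta)$ be the set of right labels with an odd number of preimages in $\beta$. The variable $h$ is uniform and independent of $(e,i^1,i^2,f,y,\mu)$. Fourier expansion and Parseval's identity in $h$ give
$$\mathbb E\big(\mathbb E[YF_1(g,i^1)F_2(f,i^2)\mid\Xi]\big)^2=\mathbb E\sum_{|\beta|\text{ odd}}(1-2\epsilon)^{2|\beta|}\hat F_{1,i^1}(\beta)^2\hat F_{2,i^2}(\pi_e^\oplus\beta)^2.$$

As in [8], let each vertex choose a random copy, then a set with probability given by its squared Fourier coefficient, and then a random element of that set. If the sets chosen on an edge are an odd set $\beta$ and $\pi_e^\oplus\beta$, the edge is satisfied with probability at least $1/|\beta|$. Since $(1-2\epsilon)^{2|\beta|}\le1/(4\epsilon|\beta|)$, the displayed quantity is at most $2\eta/(4\epsilon)$.

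For large $p$, Lemma 4 bounds the left side of (7) by $\sqrt{\eta/\epsilon}$. Hence Lemma 3 applies with $\epsilon/2$ in place of $\epsilon$.

*Large fibers:* Fix a detector that saves $\sigma$ bits, and put $\Lambda=64n/\epsilon$. A *fiber* of a sensor is the set of its observations with a given tag and a given message. Call an observation *large* if its fiber has at least $\Lambda$ elements, and *small* otherwise.

Replace the message of every small observation by $\bot$. For each tag, the modified quantizer has at most $W/\Lambda+1\le\epsilon W/(32n)$ values. Consider the rule that equals $\chi\gamma$ when neither message is $\bot$ and equals zero otherwise. Lemma 3 applied to this rule shows that pairs of large observations contribute at most $\epsilon$ to $\mathbb E[Y'\gamma]$.

*Small fibers:* By (6), the conditional probability of any pair $(R^1,R^2)$ given the tags is at most $4n^2/W^2$. With (9) and (10), this gives $P(x^1,x^2)\le\Gamma/L^2$, where $\Gamma=32n^2$. Define
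$$\psi(x^1,x^2)=L^2\sum_{y'}y'P(y',x^1,x^2),\qquad\text{so that }|\psi|\le\Gamma.$$

Suppose $x$ and $\tilde x$ are observations of sensor 1 with different tags. As a function of the mask, $L^{-1}\sum_{x^2}\psi(x,x^2)\psi(\tilde x,x^2)$ is an average of $\kappa p^5$ independent centered terms, each bounded by $\Gamma^2$. By Hoeffding's inequality and a union bound, its absolute value is at most $\Gamma^2/M$ for all such pairs, with probability $1-o(1)$. Here we use $p\ge M^3$ and $\log L=O(M)$. The same holds with the sensors exchanged. These events do not depend on the detector.

Let $C_z$ be the set of small observations of sensor 1 with message $z$. Each member of $C_z$ shares its tag with at most $\Lambda$ members. By Cauchy–Schwarz,
$$\frac1L\sum_{x^2}\Big|\sum_{x\in C_z}\psi(x,x^2)\Big|\le\Gamma\sqrt{\Lambda|C_z|+|C_z|^2/M}.$$
There are at most $L/2^\sigma$ messages, and $\sum_z|C_z|\le L$. Outcomes with $X^1$ small therefore contribute at most
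$$\Gamma\big(\sqrt{\Lambda/2^\sigma}+M^{-1/2}\big)$$
to $\mathbb E[Y'\gamma]$. The same bound holds for outcomes with $X^1$ large and $X^2$ small.

Since $\Gamma$ and $\Lambda$ depend only on $\epsilon$ and $\delta$, a constant $\sigma$ makes each of these two bounds at most $\epsilon/2$ for large $M$. The total correlation is at most $2\epsilon$, so $P_e\ge1/2-\epsilon$.

The construction takes time polynomial in $L$, and $\log L=O(M^{2/3})=\nu^{2/3+o(1)}$. A polynomial-time algorithm for Gap would therefore contradict Hypothesis 1. ∎
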